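\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf A short proof of spread controllability via conical intersections
for the Schr\"odinger equation with three inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bilinear Schr\"odinger equation with three inputs and a finite group of
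energy levels separated from the rest of the spectrum. Suppose that any two consecutive
levels have a conical intersection at which the other levels are simple, and that these
intersections and the initial and final controls can be joined without meeting other
degeneracies. Chittaro and Mason showed that an eigenstate can then be spread over the
levels with any prescribed probabilities, in time $1/\eps$ and with error $O(\eps)$.
We give a short proof, in which the inverse function theorem replaces their analysis of
a singular vector field. The connectedness condition is used in the original proof but
is missing from the original statement; a four-level example shows that it cannot be
dropped.
\end{abstract}

\section{Introduction}

A closed quantum system driven by external fields is commonly modelled by the bilinear
Schr\"odinger equation
\begin{equation}\label{schr}
i\frac{d\psi}{dt}=H(\uu(t))\,\psi(t),\qquad H(\uu)=H_0+u_1H_1+\dots+u_mH_m,
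\end{equation}
on a complex Hilbert space $\HH$. The operators $H_0,\dots,H_m$ are self-adjoint, and
one asks which states can be reached by choosing the real inputs $u_1,\dots,u_m$.

In finite dimension the answer is Lie-algebraic~\cite{AD}. In infinite dimension there
are general obstructions to exact controllability~\cite{BMS}, and one turns to
approximate notions (see e.g.~\cite{CMSB}). Adiabatic methods have the advantage of
producing the controls: the inputs move slowly along a fixed path, and population is
transferred where the path meets an eigenvalue intersection~\cite{AB,LSR,ABS}. At speed
$\eps$, the standard bound for the error at such a passage is of order
$\sqrt\eps$~\cite[Corollary~2.5]{Teufel}.

For $m=2$ and real Hamiltonians, Boscain, Chittaro, Mason and Sigalotti~\cite{BCMS} used
paths with corners at conical intersections to obtain \emph{spread controllability}: an
eigenstate is steered close to a superposition with prescribed probabilities and
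unspecified phases. They also found special paths for which the error is of order
$\eps$. Chittaro and Mason~\cite[Theorem~4.9]{CM} obtained this rate for $m=3$, complex
Hamiltonians and possibly unbounded control operators.

The special paths of~\cite{BCMS,CM} are trajectories of the \emph{non-mixing field},
along which the coupling between the two intersecting levels is identically zero. This
field is singular at the intersection. One has to show that its trajectories reach the
singularity, that they do so from every direction, and that they and the eigenstates
along them remain regular there \cite[Section~4 and Proposition~A.4]{CM}. The proof also
needs a determinant criterion for conicity, formulas for the limit eigenbases
\cite[Section~3]{CM}, and the adiabatic theorem for spectral bands. Curves with
second-order contact with a non-mixing trajectory are known to give the same rate
(\cite[Section~VII]{BCMS}, \cite[Section~5]{CM}), but they are described by comparison
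with those trajectories.

The aim of this paper is to prove the theorem of~\cite{CM} without any of these tools.
Near an intersection we use the traceless part of the two-level Hamiltonian as a
coordinate system on the space of controls, and we follow a ray in these coordinates.
The gap then opens linearly and the coupling vanishes at the vertex. Their quotient is
therefore smooth, and a first-order corrector gives the error $O(\eps)$. Since the
eigenbasis at the vertex is the input of the construction, no limit basis has to be
computed.

The ingredients are classical. The corrector is a form of Kato's argument~\cite{Kato50};
Avron and Elgart~\cite{AE} showed that solvability of the underlying equation can replace
a spectral gap. The ratio of coupling to gap along paths through a crossing was
discussed, at a physical level, in~\cite{Chol}. The reduction to two levels uses the
isometry of~\cite[Section~105]{RN}, which serves in \cite[Appendix~B]{CM} to study
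genericity. It is the Schrieffer--Wolff reduction, whose use as a chart and relation to
conical points are developed in~\cite{PFVP}. Splitting the population at one intersection
after another is the strategy of~\cite{BCMS,CM}. Our contribution is the choice of curves
in Proposition~\ref{ray} and the resulting proof.

The statement in~\cite{CM} needs one correction. Its proof takes a path that visits the
given intersections and avoids all other degeneracies, but the listed hypotheses do not
guarantee that such a path exists. We record this requirement as {\bf(H2)}. Without it
the statement is false (Example~\ref{counter}). With it we prove the full conclusion,
under no other additional assumption, and with a $C^\infty$ control instead of a
continuous one. The condition is automatic when all intersections are conical, as is
assumed in the controllability results of~\cite{BGRS}.

Section~\ref{prelim} contains the assumptions and the adiabatic estimate. In
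Section~\ref{conic} we construct the curves. In Section~\ref{main} we prove the theorem
and discuss {\bf(H2)}, and Section~\ref{final} collects some remarks.

\section{Notations and preliminary results}\label{prelim}

The scalar product $\langle\cdot,\cdot\rangle$ is linear in its second argument.
\emph{Smooth} means $C^\infty$, endpoints included. Paths are parametrized by
$s\in[0,1]$, and a dot denotes $d/ds$. Along a path $\gamma$ we abbreviate
$H(\gamma(s))$ to $H$, and similarly for the eigenvalues.

\subsection{General setting}

Let $m=3$. We work under the two standing assumptions of~\cite{CM}.

\medskip\noindent
{\bf(H0)} $\HH$ is separable, $H_0,\dots,H_3$ are self-adjoint, and $H_1,H_2,H_3$ are
$H_0$-small. That is, their domains contain the domain $\DD$ of $H_0$, and for each
$\alpha>0$ there is $\beta>0$ with $\|H_i\psi\|\le\alpha\|H_0\psi\|+\beta\|\psi\|$ on
$\DD$.

\medskip\noindent
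{\bf(H1)} There are a domain $\omega\subset\R^3$, continuous real functions $f_1<f_2$ on
$\omega$ and $\Gamma>0$ such that, for every $\uu\in\omega$, the part $\Sigma(\uu)$ of
the spectrum of $H(\uu)$ in $[f_1(\uu),f_2(\uu)]$ belongs to the discrete spectrum, and
the rest of the spectrum is at distance greater than $\Gamma$ from this interval.

\medskip
We give $\DD$ the graph norm of $H_0$. By the Kato--Rellich theorem
\cite[Theorem~X.12]{RS}, each $H(\uu)$ is self-adjoint on $\DD$. The map
$\uu\mapsto H(\uu)\in\mathcal L(\DD,\HH)$ is affine, hence smooth. We list the elements
of $\Sigma(\uu)$, with multiplicity, as $\lambda_0(\uu)\le\dots\le\lambda_k(\uu)$, and
we set
\[
\omega_0=\{\uu\in\omega:\ \lambda_0(\uu)<\dots<\lambda_k(\uu)\}.
\]
A \emph{frame at $\uu$} is an orthonormal family $\Phi=(\phi_0,\dots,\phi_k)$ with
$H(\uu)\phi_l=\lambda_l(\uu)\phi_l$ for all $l$.

\begin{definition}
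A point $\bar\uu\in\omega$ is a \emph{conical intersection} between $\lambda_j$ and
$\lambda_{j+1}$ if $\lambda_j(\bar\uu)=\lambda_{j+1}(\bar\uu)$ is a double eigenvalue
and, for some $c>0$,
\begin{equation}\label{cone}
\lambda_{j+1}(\bar\uu+t\vv)-\lambda_j(\bar\uu+t\vv)>ct
\end{equation}
whenever $\vv\in\R^3$ is a unit vector and $t>0$ is sufficiently small.
\end{definition}

We use two textbook facts.

\medskip\noindent
{\bf(F1)} \emph{Existence of the evolution} \cite[Theorem~X.70]{RS}. For a smooth control
on $[0,T]$ there are unitary operators $U(t)$, mapping $\DD$ into $\DD$, such that for
each $\eta\in\DD$ the curve $U(t)\eta$ is the unique $C^1$ solution of~\eqref{schr}
starting from $\eta$.

\medskip\noindent
{\bf(F2)} \emph{Perturbation of isolated eigenvalues} \cite[Chapter~IV, \S3]{Kato}. The
number $k$ is constant and the $\lambda_l$ are continuous on $\omega$, so $\omega_0$ is
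open. Let $\lambda\in\Sigma(\bar\uu)$. For $\uu$ near $\bar\uu$, the spectral projection
on $\{\lambda_l(\uu):\lambda_l(\bar\uu)=\lambda\}$ is
\[
P(\uu)=\frac1{2\pi i}\oint(\zeta-H(\uu))^{-1}\,d\zeta,
\]
where the contour is a fixed small circle around $\lambda$.

\medskip
Operator inversion is smooth, so $P$ is smooth with values in $\mathcal L(\HH,\DD)$. In
particular, a unit eigenvector $e$ for a simple eigenvalue $\lambda_l(\bar\uu)$ extends
near $\bar\uu$ to the smooth $\DD$-valued unit eigenvector
\begin{equation}\label{simple}
P(\uu)e\,/\,\|P(\uu)e\|.
\end{equation}

\subsection{The adiabatic estimate}

For a smooth path $\gamma:[0,1]\to\omega$, let $U^\gamma_\eps$ be the evolution
of~\eqref{schr} from time $0$ to time $1/\eps$ under the control $\uu(t)=\gamma(\eps t)$.

\begin{definition}
An \emph{admissible arc} is a smooth path $\gamma:[0,1]\to\omega$ together with frames
$(\phi_0(s),\dots,\phi_k(s))$ at $\gamma(s)$, smooth with values in $\DD$, such that
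\begin{equation}\label{adm}
\langle\phi_n,\dot\phi_l\rangle=(\lambda_n-\lambda_l)\,r_{nl}\qquad(n\ne l)
\end{equation}
for some smooth functions $r_{nl}:[0,1]\to\C$.
\end{definition}

Along any smooth family of frames, $\lambda_l=\langle\phi_l,H\phi_l\rangle$ is smooth.
Hence \eqref{adm} is automatic for a pair of eigenvalues that do not meet on $\gamma$.

\begin{lemma}\label{adiab}
For every admissible arc there is $C>0$ such that, for all $\eps>0$ and all $l$,
\[
\|U^\gamma_\eps\phi_l(0)-e^{i\vartheta_l}\phi_l(1)\|\le C\eps
\]
for some $\vartheta_l\in\R$ depending on $\eps$.
\end{lemma}

\begin{proof}
Fix $l$. Multiplying $\phi_l$ by the phase factor
$\exp(-\int_0^s\langle\phi_l,\dot\phi_l\rangle)$ preserves admissibility, so we may
assume that $\langle\phi_l,\dot\phi_l\rangle=0$.

Let $\Pi=\sum_n\langle\phi_n,\cdot\rangle\phi_n$ be the spectral projection on $\Sigma$.
The operator $H-\lambda_l+i\Pi:\DD\to\HH$ is invertible: on the range of $\Pi$ its
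eigenvalues are $\lambda_n-\lambda_l+i\neq0$, and on the kernel of $\Pi$ it is invertible
by {\bf(H1)}. Its inverse is smooth in $s$ and commutes with $\Pi$. Thus
\[
\chi=(H-\lambda_l+i\Pi)^{-1}(\id-\Pi)\dot\phi_l+\sum_{n\ne l}r_{nl}\,\phi_n
\]
is a smooth curve in $\DD$, and \eqref{adm} gives
\[
(H-\lambda_l)\chi=(\id-\Pi)\dot\phi_l+\sum_{n\neq l}\langle\phi_n,\dot\phi_l\rangle\phi_n
=\dot\phi_l .
\]

Put $\Theta(s)=\int_0^s\lambda_l$ and $\Psi=e^{-i\Theta/\eps}(\phi_l+i\eps\chi)$. Then
\[
\dot\Psi+\frac i\eps H\Psi
=e^{-i\Theta/\eps}\bigl(\dot\phi_l+i\eps\dot\chi-(H-\lambda_l)\chi\bigr)
=i\eps\,e^{-i\Theta/\eps}\dot\chi .
\]
Let $V(s)$ be the evolution from time $0$ to time $s/\eps$. For $\eta\in\DD$, {\bf(F1)}
and the symmetry of $H$ give
$\frac d{ds}\langle V\eta,\Psi\rangle=\langle V\eta,\dot\Psi+\frac i\eps H\Psi\rangle$.
Integrating, and using that $V$ is unitary and $\DD$ is dense, we obtain
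$\|V(1)\Psi(0)-\Psi(1)\|\le\eps\int_0^1\|\dot\chi\|$. Since $V(1)=U^\gamma_\eps$,
\[
\|U^\gamma_\eps\phi_l(0)-e^{-i\Theta(1)/\eps}\phi_l(1)\|
\le\eps\Bigl(\|\chi(0)\|+\|\chi(1)\|+\int_0^1\|\dot\chi\|\Bigr).\qedhere
\]
\end{proof}

\section{Conical intersections and admissible arcs}\label{conic}

\subsection{Leaving an intersection with a prescribed frame}

The next proposition takes the place of the study of the non-mixing field.

\begin{proposition}\label{ray}
Let $\bar\uu\in\omega$ be a conical intersection between $\lambda_j$ and $\lambda_{j+1}$
at which the other $\lambda_l$ are simple, and let $(e_0,\dots,e_k)$ be any frame at
$\bar\uu$. Then there are an open ball $B$ centered at $\bar\uu$, with
$B\setminus\{\bar\uu\}\subset\omega_0$, and an admissible arc that starts at $\bar\uu$
with this frame and ends in $B\setminus\{\bar\uu\}$.
\end{proposition}

\begin{proof}
\emph{Reduction to two levels.} For $\uu$ near $\bar\uu$, let $P(\uu)$ be the spectral
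projection on $\{\lambda_j(\uu),\lambda_{j+1}(\uu)\}$. Let $E_0:\C^2\to\HH$ be the
isometry with columns $e_j,e_{j+1}$. The Hermitian $2\times2$ matrix $G=E_0^*PE_0$ is the
identity at $\bar\uu$, so
\[
E=PE_0\,G^{-1/2}:\C^2\to\DD
\]
is well defined and smooth near $\bar\uu$. It satisfies $E(\bar\uu)=E_0$, $E^*E=\id$ and
$EE^*=P$. The matrix $E_0^*\,\partial_iE(\bar\uu)$ is Hermitian because $E_0^*E=G^{1/2}$,
and it is skew-Hermitian because $E^*E=\id$. Therefore
\begin{equation}\label{flat}
E_0^*\,\partial_iE(\bar\uu)=0,\qquad i=1,2,3.
\end{equation}

\emph{Coordinates.} The Hermitian matrix $h=E^*HE$ satisfies $HE=Eh$ and has eigenvalues
$\lambda_j,\lambda_{j+1}$. Its traceless part $b=h-\frac12(\tr h)\,\id$ is a smooth map
into the three-dimensional real space of traceless Hermitian $2\times2$ matrices. We have
$b(\bar\uu)=0$ and $\lambda_{j+1}-\lambda_j=2\|b\|$, in the operator norm. Dividing
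\eqref{cone} by $t$ and letting $t\to0$ gives $2\|Db(\bar\uu)\vv\|\ge c$ for all unit
vectors $\vv$. So $Db(\bar\uu)$ is invertible, and $b$ is a diffeomorphism from a small
ball $B\subset\omega$ centered at $\bar\uu$ onto a neighborhood of $0$. We shrink $B$ so
that the other eigenvalues stay simple on $B$ and their eigenvectors $e_l$ extend to $B$
by~\eqref{simple}. Then $B\setminus\{\bar\uu\}\subset\omega_0$.

\emph{The arc.} For a small $\delta>0$, define
\begin{equation}\label{curve}
\gamma(s)=b^{-1}\begin{pmatrix}-\delta s&0\\0&\delta s\end{pmatrix},\qquad s\in[0,1].
\end{equation}
The matrix $h(\gamma(s))$ is diagonal, with entries in increasing order. Hence the
columns $\phi_j(s),\phi_{j+1}(s)$ of $E(\gamma(s))$ are eigenvectors for
$\lambda_j,\lambda_{j+1}$, and $\lambda_{j+1}-\lambda_j=2\delta s$. Together with the
extensions of the other $e_l$, they form a smooth family of frames starting from
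$(e_0,\dots,e_k)$.

It remains to check \eqref{adm} for $\{n,l\}=\{j,j+1\}$. By~\eqref{flat}, the smooth
function $g=\langle\phi_n,\dot\phi_l\rangle$ vanishes at $s=0$. So
$g(s)=s\int_0^1\dot g(xs)\,dx$ is a smooth multiple of the gap $2\delta s$.
\end{proof}

\subsection{Linking frames}

Two frames, each taken with its base point, are \emph{linked} if they are the ends of an
admissible arc. Composing an admissible arc with a smooth map $\sigma:[0,1]\to[0,1]$ gives
an admissible arc, with $r_{nl}$ replaced by $\dot\sigma\,(r_{nl}\circ\sigma)$. Admissible
arcs can therefore be reversed, made constant near their ends, and then concatenated. It
follows that being linked is an equivalence relation.

\begin{corollary}\label{link}
Let $\Omega$ be a connected component of $\omega_0$. Let $\widehat\Omega$ consist of
$\Omega$ and of those conical intersections in its closure at which the other $\lambda_l$
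are simple. Then any two frames at points of $\widehat\Omega$ are linked.
\end{corollary}

\begin{proof}
Inside $\omega_0$, condition~\eqref{adm} is automatic. Two frames at the same point of
$\Omega$ differ by phases, and are linked by rotating the phases along a constant path.
By~\eqref{simple}, a frame at a point of $\Omega$ is linked, along segments, to frames at
all nearby points. As $\Omega$ is connected, all frames over $\Omega$ are linked.

Now take a frame at $\bar\uu\in\widehat\Omega\setminus\Omega$. Proposition~\ref{ray}
links it to a frame at a point of $B\setminus\{\bar\uu\}$. This punctured ball is
connected, lies in $\omega_0$ and meets $\Omega$, so it is contained in $\Omega$.
\end{proof}

\section{The spread controllability result}\label{main}

\subsection{Statement and proof}

\begin{theorem}\label{thm}
Assume {\bf(H0)}--{\bf(H1)}. For $j=0,\dots,k-1$, let $\bar\uu_j\in\omega$ be a conical
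intersection between $\lambda_j$ and $\lambda_{j+1}$ at which the other $\lambda_l$ are
simple. Let $(\phi^s_l)$ and $(\phi^f_l)$ be frames at two points
$\uu^s,\uu^f\in\omega_0$, and assume that
\begin{quote}
{\bf(H2)} some connected component $\Omega$ of $\omega_0$ contains $\uu^s$ and $\uu^f$
and has all the points $\bar\uu_j$ in its closure.
\end{quote}
Let $\bar\phi\in\{\phi_0^s,\dots,\phi_k^s\}$, and let $p\in[0,1]^{k+1}$ satisfy
$\sum_lp_l^2=1$. Then there are $C>0$ and a smooth path $\gamma:[0,1]\to\omega$ from
$\uu^s$ to $\uu^f$ with the following property. For every $\eps>0$, the solution
of~\eqref{schr} with $\uu(t)=\gamma(\eps t)$ and $\psi(0)=\bar\phi$ satisfies
\begin{equation}\label{goal}
\Bigl\|\psi(1/\eps)-\sum_{l=0}^kp_l\,e^{i\vartheta_l}\phi^f_l\Bigr\|\le C\eps
\end{equation}
for some real $\vartheta_0,\dots,\vartheta_k$ depending on $\eps$.
\end{theorem}

\begin{proof}
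Let $q\in[0,1]^{k+1}$, and let $\Phi=(\phi_l)$ be a frame at $\uu\in\widehat\Omega$. Say
that $q$ is \emph{attained in $\Phi$} if there are a constant $C$ and a smooth path
$\gamma$ in $\omega$ from $\uu^s$ to $\uu$, constant near its ends, such that
\begin{equation}\label{att}
\min_{\vartheta_0,\dots,\vartheta_k}
\Bigl\|U^\gamma_\eps\bar\phi-\sum_lq_l\,e^{i\vartheta_l}\phi_l\Bigr\|\le C\eps
\qquad\text{for all }\eps>0 .
\end{equation}
We must show that $p$ is attained in $(\phi_l^f)$.

\emph{Step 1: the frame does not matter.} Suppose that \eqref{att} holds, and let $\Phi'$
be another frame at a point of $\widehat\Omega$. By Corollary~\ref{link}, an admissible
arc leads from $\Phi$ to $\Phi'$, and we may take its path $\gamma'$ constant near its
ends. Running through $\gamma$ and then $\gamma'$, both at double speed, gives a smooth
path whose evolution is $U^{\gamma'}_{2\eps}U^\gamma_{2\eps}$. By unitarity and
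Lemma~\ref{adiab}, applied to each $\phi_l$, the vector $q$ is attained in $\Phi'$. We
may thus simply say that $q$ is attained.

\emph{Step 2: splitting.} Suppose that $q$ is attained and that $(q_j,q_{j+1})$ equals
$(\rho,0)$ or $(0,\rho)$. We claim that this pair can be replaced by
$(\rho\cos\alpha,\rho\sin\alpha)$, for any $\alpha\in[0,\pi/2]$. Write \eqref{att} in a
frame $\Phi$ at $\bar\uu_j$. Of the two vectors $\phi_j,\phi_{j+1}$, let $e$ be the one
carrying the weight $\rho$ and let $e'$ be the other. They belong to the same eigenvalue,
so replacing them by
\[
\phi'_j=\cos\alpha\;e-\sin\alpha\;e',\qquad \phi'_{j+1}=\sin\alpha\;e+\cos\alpha\;e'
\]
gives another frame at $\bar\uu_j$. Since
$e=\cos\alpha\;\phi_j'+\sin\alpha\;\phi'_{j+1}$, the same path satisfies \eqref{att} for
the new frame and the new weights.

\emph{Step 3: conclusion.} Let $\bar\phi=\phi^s_n$. The constant path attains the vector
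with $q_n=1$ and all other entries zero. Applying Step~2 with $\alpha=0$ for
$j=n-1,\dots,0$, we attain $(1,0,\dots,0)$. Put $\rho_j=(p_j^2+\dots+p_k^2)^{1/2}$, so
that $\rho_0=1$ and $\rho_k=p_k$. For $j=0,\dots,k-1$ in turn, Step~2 replaces the pair
$(\rho_j,0)$ in positions $j,j+1$ by $(p_j,\rho_{j+1})$. The resulting vector is $p$.
\end{proof}

\subsection{The connectedness assumption}

Theorem~4.9 of~\cite{CM} is Theorem~\ref{thm} with a continuous path and without mention
of {\bf(H2)}. Its proof uses the path of \cite[Section~3.2]{CM}, which goes from $\uu^s$
to $\uu^f$ through the points $\bar\uu_j$ and otherwise stays in $\omega_0$. The existence
of such a path implies {\bf(H2)}, because each $\bar\uu_j$ can be bypassed inside the
punctured ball of Proposition~\ref{ray}. Theorem~\ref{thm} therefore covers every case in
which that construction is possible.

Condition {\bf(H2)} holds for all $\uu^s,\uu^f\in\omega_0$ as soon as $\omega_0$ is
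connected. This is the case when the degeneracies are isolated points of $\omega$, and in
particular when all intersections are conical. The next example shows that {\bf(H2)}
cannot simply be removed, even when $\uu^s=\uu^f$.

\begin{example}\label{counter}
Let $\HH=\C^4$, $z=u_1+iu_2$, and
\[
H(\uu)=\begin{pmatrix}
u_3&z&z&0\\
\bar z&-u_3&z&0\\
\bar z&\bar z&1&0\\
0&0&0&2+2u_3
\end{pmatrix}.
\]
Assumptions {\bf(H0)}--{\bf(H1)} hold with $\omega=\R^3$ and $\Sigma$ the whole spectrum.
Consider the three points below. The last column is the compression of
$v_1H_1+v_2H_2+v_3H_3$ to the double eigenspace, with $w=v_1+iv_2$.
\[
\begin{array}{l|l|c|c}
\text{point}&H&\text{double eigenvalue}&\text{compression}\\ \hline
\bar\uu_0=(0,0,0)&\diag(0,0,1,2)&\lambda_0=\lambda_1&
 \left(\begin{smallmatrix}v_3&w\\ \bar w&-v_3\end{smallmatrix}\right)\\[4pt]
\bar\uu_1=(0,0,1)&\diag(1,-1,1,4)&\lambda_1=\lambda_2&
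 \left(\begin{smallmatrix}v_3&w\\ \bar w&0\end{smallmatrix}\right)\\[4pt]
\bar\uu_2=(0,0,-1)&\diag(-1,1,1,0)&\lambda_2=\lambda_3&
 \left(\begin{smallmatrix}-v_3&w\\ \bar w&0\end{smallmatrix}\right)
\end{array}
\]
At each point the other two eigenvalues are simple. The eigenvalues of the compression
differ by $2|\vv|$ in the first case and by $(v_3^2+4|w|^2)^{1/2}\ge|\vv|$ in the other
two. By first-order perturbation theory, for unit $\vv$ the gap at $\bar\uu_j+t\vv$ is at
least $t-O(t^2)$. All three intersections are therefore conical.

Take $\uu^s=\uu^f=(0,0,2)$, where $H=\diag(2,-2,1,6)$ has simple spectrum. Every
hypothesis of Theorem~\ref{thm} other than {\bf(H2)} holds. However, $\bar\phi=\phi_3^s$
spans the fourth coordinate axis, which is invariant under every $H(\uu)$. For
$p=(1,0,0,0)$, the left-hand side of~\eqref{goal} equals $\sqrt2$ whatever the control.
\end{example}

\section{Final remarks}\label{final}

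The curves~\eqref{curve} need not be non-mixing, since their coupling is only shown to
vanish at the vertex. They are determined by solving three scalar equations for the three
inputs, and the proof of Lemma~\ref{adiab} gives the error constant in terms of the
corrector $\chi$. The other results of~\cite{CM}, on the non-mixing field itself and on
the stability and genericity of conical intersections, are neither used nor reproved here.

The affine form of $H(\cdot)$ entered only through its smoothness. Facts {\bf(F1)} and
{\bf(F2)}, and hence Theorem~\ref{thm}, remain valid if {\bf(H0)} is replaced by the
assumption that the operators $H(\uu)$ are self-adjoint on a common domain $\DD$ and that
$\uu\mapsto H(\uu)\in\mathcal L(\DD,\HH)$ is smooth. An extension of this kind was
anticipated in \cite[Section~5]{CM}, and nonlinear Hamiltonians are studied
in~\cite{CMnl}.

\end{document}
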